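# The exact minimax constant for distributional regression under the CRPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical postprocessing of weather forecasts relies on distributional regression, whose output is usually judged by the Continuous Ranked Probability Score (CRPS). For conditional distributions that are $h$-Hölder in a $d$-dimensional covariate, Pic, Dombry, Naveau and Taillardat showed that the minimax excess risk has order $n^{-2h/(2h+d)}$. On the same class, with no further assumption, we determine this risk up to a factor $1+o(1)$. The constant is given by a variational formula, and in high dimension it is equivalent to an explicit function of the sphere packing density. A single predictor attains it without knowing the parameters of the class. The same predictor attains the exact constant for every covariate density, which we compute in closed form when $h=1$. For $h=1$ and uniform covariates, distributional regression turns out to be harder than point regression by a factor of at least $d^{d/(d+2)}$.

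## 1. Introduction

Weather services describe forecast uncertainty by running ensembles of physical models. Raw ensembles tend to be biased and too narrow, so they are corrected statistically before use. This correction is a distributional regression: one estimates the conditional distribution of a response given covariates. Its quality is commonly measured by the CRPS (Matheson and Winkler, 1976; Gneiting and Raftery, 2007).

Pic et al. (2023) proved that the optimal rate for the excess CRPS on a Hölder class is $n^{-2h/(2h+d)}$, as in point regression. The same rate appears in Schmidt-Hieber and Zamolodtchikov (2024). Later work treats model selection and aggregation (Dombry and Zaoui, 2024), shape constraints (Madrid Padilla et al., 2025) and the Wasserstein distance (Dombry et al., 2025). Recently, Kunkel et al. (2026) obtained minimax rates for multivariate scores and higher smoothness, under a covariate density bounded above and below.

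These results identify the risk at best up to a constant factor, so they cannot separate methods that converge at the same rate. Exact constants are classical for ellipsoids, following Pinsker (1980). See Golubev and Nussbaum (1990) and Efromovich (1996) for regression, and Efromovich (2007) for conditional densities. A Hölder class, however, is defined by many quadratic constraints at once. For such sets, Juditsky and Nemirovski (2018) showed that linear estimators computed by semidefinite programming are minimax up to a logarithmic factor.

Our goal is the exact constant on the class of Pic et al. To our knowledge, it was not known for any $h$ or $d$. We follow Pinsker's scheme of matching a linear method with a nearly Gaussian prior. What makes the scheme exact here is that the indicator function of a real response can have noise spread evenly over arbitrarily many directions of $L^2(\mathbb R)$. A prior that uses all these directions satisfies all the Hölder constraints simultaneously, at negligible cost.

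Section 2 sets up the problem and introduces an effective dimension and a kriging predictor. Section 3.1 states the main results. Sections 3.2 and 3.3 give the upper bounds, Section 3.4 the lower bound, and Section 3.5 the link with sphere packing. Section 3.6 treats a fixed covariate distribution and compares with point regression. Section 4 is a discussion, and the proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Distributional regression and excess risk

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have distribution $P$, and let $F^*_x(z)=P(Y\le z\mid X=x)$. A predictor $x\mapsto\hat F_{n,x}$ is built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $|\cdot|$ for Euclidean norms. With $Z_y=\mathbf 1_{[y,\infty)}$, we have $\mathrm{CRPS}(F,y)=\|F-Z_y\|^2$. The excess risk over the ideal forecast $F^*$ is

$$\mathcal E_P(\hat F_n)=\mathbb E\,\|\hat F_{n,X}-F^*_X\|^2,$$

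where $X$ is independent of the sample. The distribution functions $F$ with $\|F-Z_0\|<\infty$ form a closed convex subset $\mathcal F$ of $Z_0+L^2(\mathbb R)$.

### 2.2. Minimax risks

Let $Q=[0,1]^d$. A *design* is a probability measure on $Q$, and $\lambda$ is the uniform design.

**Definition 1** (Pic et al., 2023). For $h\in(0,1]$ and $C,M>0$, the class $\mathcal D^{(h,C,M)}$ consists of the distributions $P$ such that:

- i) $X\in Q$ almost surely;
- ii) $\int F^*_x(z)(1-F^*_x(z))\,dz\le M$ for all $x\in Q$;
- iii) $\|F^*_x-F^*_{x'}\|\le C|x-x'|^h$ for all $x,x'\in Q$.

Condition ii) implies $F_x^*\in\mathcal F$. It says that the conditionally centred noise $\xi=Z_Y-F^*_X$ satisfies $\mathbb E[\|\xi\|^2\mid X]\le M$.

Let $\mathcal D_\mu$ be the subclass in which $X$ has distribution $\mu$, and set

$$\mathcal R_n=\inf_{\hat F_n}\sup_{P\in\mathcal D^{(h,C,M)}}\mathcal E_P(\hat F_n),\qquad \mathcal R_n(\mu)=\inf_{\hat F_n}\sup_{P\in\mathcal D_\mu}\mathcal E_P(\hat F_n),\qquad \theta=\frac{2h}{2h+d}.$$

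Theorem 1 of Pic et al. states that $0<\liminf n^\theta\mathcal R_n\le\limsup n^\theta\mathcal R_n<\infty$.

### 2.3. Effective dimension

For a positive semidefinite matrix $\Sigma$, let $\mathrm{df}(\Sigma)=\operatorname{tr}[\Sigma(I+\Sigma)^{-1}]$. This is the effective dimension of ridge regression (see Caponnetto and De Vito, 2007).

**Definition 2.** Let $\mathcal G_h$ be the set of maps $g:\mathbb R^d\to\mathbb R^p$, with $p\ge1$ arbitrary, such that $|g(x)-g(x')|\le|x-x'|^h$ for all $x,x'$. For a finite measure $\nu$ with bounded support, set

$$\phi(\nu,g)=\mathrm{df}\Big(\int gg^\top d\nu\Big),\qquad \Phi(\nu)=\Phi_h(\nu)=\sup_{g\in\mathcal G_h}\phi(\nu,g).$$

Pathak et al. (2024) use a related supremum of trace functionals to describe minimax risks over one ellipsoid, up to constants.

We often use the *extension theorem* of Minty (1970): for $h\le1$, a map from a subset of $\mathbb R^d$ to $\mathbb R^p$ that satisfies the inequality of Definition 2 extends to a map on $\mathbb R^d$, with values in $\mathbb R^p$, that still satisfies it.

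### 2.4. A kriging predictor

Fix $h\in(0,1]$, $\tau>0$ and an integer $1\le k\le n$. To predict at $x$, put $X_0=x$. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices $(K_{ij})_{0\le i,j\le n}$ such that

$$K\mathbf 1=0,\qquad K_{ii}+K_{jj}-2K_{ij}\le|X_i-X_j|^{2h}\quad\text{for all }i,j.$$

The strictly concave function $K\mapsto\mathrm{df}(\tau K)$ has a unique maximizer $K^*$ on $\mathcal K$, which can be found by semidefinite programming. It is a Borel function of $(X_0,\dots,X_n)$ and, by uniqueness, it is equivariant under permutations. Put

$$W=U+\tau K^*(I+\tau K^*)^{-1},\qquad U=\frac{\mathbf 1\mathbf 1^\top}{n+1}.$$

These are the kriging weights for the least favourable covariance $K^*$. They satisfy $W\mathbf 1=\mathbf 1$ and $0\preceq W\preceq I$.

No response is observed at $X_0$. In its place we use the empirical distribution function $\hat F^{\rm NN}_{n,x}$ of the responses at the $k$ nearest neighbours of $x$, with ties broken by index. The predictor $\hat F^{h,\tau}_{n,x}$ is the $L^2$ projection onto $\mathcal F$ of

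$$\tilde F_{n,x}=\sum_{j=1}^nW_{0j}Z_{Y_j}+W_{00}\hat F^{\rm NN}_{n,x}.\tag{1}$$

Treating the test point symmetrically with the sample is a known device; see Forster and Warmuth (2002).

## 3. Main results

### 3.1. Exact asymptotic minimax risk

Let $N(r)$ be the largest number of points of $Q$ with mutual distances greater than $r$. Let $\Delta_d$ be the maximal density of a packing of $\mathbb R^d$ by equal balls, and $V_d$ the volume of the unit ball. It is classical (Rogers, 1964) that $2^{-d}\le\Delta_d\le1$ and

$$\lim_{r\to0}r^dN(r)=\delta_d:=2^d\Delta_d/V_d.$$

**Theorem 1.** *For every $d\ge1$ and $h\in(0,1]$, the limit*

$$\kappa_{h,d}=\lim_{t\to\infty}t^{\theta-1}\sup_\mu\Phi(t\mu)\tag{2}$$

*exists, where the supremum is over all designs. For all $C,M>0$,*

$$\lim_{n\to\infty}n^{\frac{2h}{2h+d}}\,\mathcal R_n=\kappa_{h,d}\;C^{\frac{2d}{2h+d}}M^{\frac{2h}{2h+d}}.\tag{3}$$

*Moreover, with $\gamma=\theta^\theta(1-\theta)^{1-\theta}\in[\tfrac12,1)$,*

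$$\gamma\le\frac{\kappa_{h,d}}{\frac12(2\delta_d)^\theta}\le\frac1\gamma.\tag{4}$$

The limit (3) comes from a statement that holds design by design.

**Theorem 2.** *There is a predictor $\hat F_n^{\rm ad}$, depending only on the data, with the following property. For all $h\in(0,1]$ and $C,M>0$ there is a sequence $\varepsilon_n\to0$ such that, with $t_n=nC^2/M$, every design $\mu$ satisfies*

$$\frac Mn\Phi(t_n\mu)-\varepsilon_nn^{-\theta}\le\mathcal R_n(\mu)\le\sup_{P\in\mathcal D_\mu}\mathcal E_P(\hat F_n^{\rm ad})\le\frac Mn\Phi(t_n\mu)+\varepsilon_nn^{-\theta}.\tag{5}$$

In particular, $\hat F_n^{\rm ad}$ attains the constant in (3) on all the classes $\mathcal D^{(h,C,M)}$.

**Remark 1.** We have $\gamma\to1$ as $h/d\to0$. Hence (4) and Stirling's formula give

$$\kappa_{h,d}\to\frac12\quad(h\to0),\qquad\qquad\kappa_{h,d}\sim\frac12\Big(\frac{2d}{\pi e}\,\Delta_d^{2/d}\Big)^h\quad(d\to\infty).$$

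Finding an explicit equivalent of $\kappa_{h,d}$ in high dimension is therefore the same problem as finding one for $\Delta_d^{1/d}$. In any case $\kappa_{h,d}$ has order $d^h$, whereas the nearest neighbour bound of Pic et al. has a constant of order $d^{2h}$.

The proof has four steps.

1. Section 3.2 bounds the risk of the kriging predictor for every sample size.
2. Section 3.3 selects $h$ and $\tau$ from the data and gives the last inequality in (5).
3. Section 3.4 gives the first inequality in (5), which completes Theorem 2.
4. Section 3.5 establishes (2) and (4).

Then (3) follows by taking suprema in (5), because $\mathcal R_n$ lies between $\sup_\mu\mathcal R_n(\mu)$ and the maximal risk of $\hat F_n^{\rm ad}$.

### 3.2. Upper bound for the kriging model

**Proposition 1.** *Let $P\in\mathcal D^{(h,C,M)}$, $\tau\ge C^2/M$ and $1\le k\le n$. With $X_0=X$,*

$$\mathcal E_P(\hat F_n^{h,\tau})^{1/2}\le\Big(1+\frac1{\sqrt k}\Big)\Big[\frac M{n+1}\,\mathbb E\,\Phi\Big(\tau\sum_{i=0}^n\delta_{X_i}\Big)\Big]^{1/2}+c_d\,C\Big(\frac kn\Big)^{\min(1/2,\,h/d)},$$

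*where $\delta_{X_i}$ is the Dirac mass at $X_i$ and $c_d$ depends only on $d$.*

Since $\min(1,2h/d)>\theta$, the last term is $o(n^{-\theta/2})$ for $k=\lceil\log n\rceil$, in every dimension.

### 3.3. Upper bound for the adaptive model

We use hold-out selection (Györfi et al., 2002, Chapter 7). A clipping step is added because the class controls only a first moment of $Y$.

For $n\ge10$, set $n_2=\lfloor n/\log n\rfloor$, $n_1=n-n_2$, $k=\lceil\log n\rceil$ and $J=\lceil\log^2n\rceil$.

1. From the first $n_1$ observations, compute the empirical distribution function $\bar F$ of the responses. Compute also the $J^3$ predictors $\hat F_{n_1}^{h',\tau'}$ with $h'\in\{1/J,2/J,\dots,1\}$ and $\tau'\in\{1/J,2/J,\dots,J\}$.
2. Project each prediction onto the $L^2$ ball with centre $\bar F$ and radius $\log n$. The result is a mixture of the prediction and $\bar F$, so it is a distribution function.
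3. Let $\hat F_n^{\rm ad}$ be the clipped predictor with the smallest mean CRPS on the last $n_2$ observations.

For $n<10$, use the empirical distribution function of the responses.

**Proposition 2.** *For all $h,C,M$, uniformly over designs $\mu$,*

$$\sup_{P\in\mathcal D_\mu}\mathcal E_P(\hat F_n^{\rm ad})\le\frac Mn\Phi(t_n\mu)+o(n^{-\theta}).$$

### 3.4. Lower bound

Pic et al. reduce their lower bound to binary responses. This gives the rate but in general not the constant, as Corollary 1 below shows. We use responses with many values, whose probabilities decrease geometrically while their spacings increase geometrically. The noise $\xi$ is then almost isotropic in a space of large dimension.

**Proposition 3.** *For all $h,C,M$, uniformly over designs $\mu$,*

$$\mathcal R_n(\mu)\ge\frac Mn\Phi(t_n\mu)-o(n^{-\theta}).$$

### 3.5. The constant and sphere packing

**Proposition 4.** *For all $t,r>0$,*

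$$\Big(\frac1{N(r)}+\frac2{tr^{2h}}\Big)^{-1}\le\sup_\mu\Phi(t\mu)\le N(r)+\frac{tr^{2h}}2.\tag{6}$$

*The limit (2) exists and satisfies (4).*

This also makes Proposition 1 explicit. For $\tau=C^2/M$ and every $r>0$, the quantity in square brackets is at most $MN(r)/(n+1)+C^2r^{2h}/2$.

### 3.6. A fixed design and the Lipschitz case

**Proposition 5.** *There is a constant $\kappa^\circ_{h,d}\in(0,\kappa_{h,d}]$ such that, for every design $\mu$ whose absolutely continuous part has density $f$,*

$$\lim_{n\to\infty}n^\theta\mathcal R_n(\mu)=\kappa^\circ_{h,d}\,C^{2(1-\theta)}M^\theta\int_Qf(x)^{1-\theta}dx.$$

*For $h=1$,*

$$\kappa^\circ_{1,d}=(d+2)^{\frac d{d+2}}\Big(\frac{V_d}{(2\pi)^d(d+1)}\Big)^{\frac2{d+2}}.\tag{7}$$

No bound or smoothness is required of $f$. As $d\to\infty$, $\kappa^\circ_{1,d}$ tends to $e/(2\pi)$, while $\kappa_{1,d}$ has order $d$. In high dimension, the designs that are least favourable in Theorem 1 must therefore change with $n$.

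Now let $\mathcal R_n^{\rm pt}$ be the minimax mean integrated squared error for estimating a $C$-Lipschitz regression function, when $X$ is uniform on $Q$ and $\operatorname{Var}(Y\mid X)\le M$.

**Corollary 1.** *For $h=1$, we have $\liminf_{n\to\infty}\mathcal R_n(\lambda)/\mathcal R_n^{\rm pt}\ge d^{d/(d+2)}$.*

For $Y\in\{0,L\}$, the CRPS problem is a point regression of $Y/\sqrt L$ with the same $C$ and $M$. The binary classes of Pic et al. thus lose at least this factor.

## 4. Conclusion and Discussion

We have found the minimax excess CRPS on $\mathcal D^{(h,C,M)}$ up to a factor $1+o(1)$. Not knowing $h$, $C$, $M$ or the design costs nothing at this level of precision. Distributional and point regression share their rate, but the ratio of their constants can be arbitrarily large.

Theorems 1 and 2 also hold, with the same constants, for multivariate responses and every energy score of exponent $\beta\in(0,2)$. Appendix G gives the formulation and the two changes needed in the proof.

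Some questions remain. We have no closed form for $\kappa_{h,d}$, and Remark 1 shows that one valid in all dimensions would determine the exponential behaviour of the sphere packing density. We give no speed for $\varepsilon_n$, and all statements about large $d$ or small $h$ take the limit in $n$ first. For a fixed singular design, our results only say that the risk is $o(n^{-\theta})$. Finally, (1) requires a semidefinite program for each prediction, and a cheaper method with the same constant would be useful in postprocessing.

## Appendix A. Properties of the effective dimension

Below, $c$ denotes constants depending only on $h$ and $d$. We write $|\nu|$ for the total variation norm of a measure, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

Completing the square gives

$$\mathrm{df}(\Sigma)=\min_W\big\{\operatorname{tr}[(I-W)\Sigma(I-W)^\top]+\|W\|_F^2\big\},\tag{8}$$

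with minimizer $W=\Sigma(I+\Sigma)^{-1}$. Thus df is increasing. It is subadditive, because $(I+\Sigma+\Sigma')^{-1}$ is dominated by both $(I+\Sigma)^{-1}$ and $(I+\Sigma')^{-1}$. It is bounded by the rank and by the trace, and $\mathrm{df}(AA^\top)=\mathrm{df}(A^\top A)$. In particular,

$$\phi\Big(\tau\sum_i\delta_{x_i},g\Big)=\mathrm{df}(\tau K),\qquad K_{ij}=g(x_i)^\top g(x_j).\tag{9}$$

**Lemma 1.**

- (a) *$\phi(\cdot,g)$ and $\Phi$ are increasing and subadditive.*
- (b) *If $\nu'$ is the image of $\nu$ under $x\mapsto a+\ell x$ with $\ell>0$, then $\Phi(\nu')=\Phi(\ell^{2h}\nu)$.*
- (c) *Let $\nu$ be carried by a set $A$ covered by $N$ balls of radius $\epsilon$. For $g\in\mathcal G_h$, let $\Pi$ be the orthogonal projection onto the span of the values of $g$ at the centres. Then $|g-\Pi g|\le\epsilon^h$ on $A$, and*
$$\phi(\nu,g)\le\phi(\nu,\Pi g)+\phi(\nu,g-\Pi g),\qquad\phi(\nu,\Pi g)\le N,\qquad\phi(\nu,g-\Pi g)\le|\nu|\epsilon^{2h}.$$
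- (d) *For measures $\nu,\nu'$ on $Q$, $|\Phi(\nu)-\Phi(\nu')|\le c(1+|\nu-\nu'|^{1-\theta})$.*
- (e) *If a measurable map $T$ moves points by at most $\epsilon$, the image measure $T\nu$ satisfies $|\Phi(T\nu)^{1/2}-\Phi(\nu)^{1/2}|\le|\nu|^{1/2}\epsilon^h$.*

*Proof.* Part (a) follows from the same properties of df. For (b), the map $g\mapsto\ell^{-h}g(a+\ell\,\cdot)$ is a bijection of $\mathcal G_h$.

In (c), $g-\Pi g$ belongs to $\mathcal G_h$ and vanishes at the centres, so it is bounded by $\epsilon^h$ on $A$. Write $\Sigma=\int gg^\top d\nu$ as $\Sigma^{1/2}\Pi\Sigma^{1/2}+\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$. The two terms have the same spectra as $\Pi\Sigma\Pi$ and $(I-\Pi)\Sigma(I-\Pi)$, so subadditivity gives the first inequality. The other two are the rank and trace bounds.

Taking $\epsilon=\min(1,|\nu|^{-1/(2h+d)})$ in (c) gives $\Phi(\nu)\le c(1+|\nu|^{1-\theta})$. Part (d) then follows from (a) and $\nu\le\nu'+(\nu-\nu')_+$.

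For (e), let $g,g'$ be square integrable maps into $\mathbb R^p$, and let $W$ be the minimizer in (8) for $g$. Use this $W$ in (8) for $g'$. Since $\|I-W\|_{\rm op}\le1$, the triangle inequality gives

$$\phi(\nu,g')^{1/2}\le\phi(\nu,g)^{1/2}+\|g-g'\|_{L^2(\nu)}.$$

Apply this to $g$ and $g\circ T$, in both orders. ∎

The next lemma glues maps defined on separated sets. Put $a_h=2+2^{1/h}$.

**Lemma 2.** *Let $A_j$ be finitely many sets at mutual distances at least $a_h\epsilon$. Suppose that $A_j$ carries $\nu_j$ and is covered by $N_j$ balls of radius $\epsilon$. Given $g_j\in\mathcal G_h$ with values in $\mathbb R^p$, there are $\tilde g_j\in\mathcal G_h$, with values in $\mathbb R^p$ and disjoint supports, such that:*

- *$|\tilde g_j|\le\epsilon^h$ and $\phi(\nu_j,\tilde g_j)\ge\phi(\nu_j,g_j)-N_j$;*
- *$\sum_jB_j\tilde g_j\in\mathcal G_h$ for every $m$ and all $m\times p$ matrices $B_j$ with $\|B_j\|_{\rm op}\le1$.*

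*Consequently, $\Phi(\sum_j\nu_j)\ge\sum_j(\Phi(\nu_j)-N_j)$.*

*Proof.* Let $O_j$ be the open $\epsilon$-neighbourhood of $A_j$, and take $\Pi_j$ from Lemma 1(c). The map equal to $g_j-\Pi_jg_j$ on $A_j$ and to $0$ outside $O_j$ satisfies the Hölder inequality on its domain. Extend it, and compose with the projection onto the centred ball of radius $\epsilon^h$. This defines $\tilde g_j$ without changing the prescribed values, and Lemma 1(c) gives the first property.

If $x\in O_i$ and $x'\in O_j$ with $i\ne j$, then $|x-x'|\ge2^{1/h}\epsilon$, so

$$|B_i\tilde g_i(x)-B_j\tilde g_j(x')|\le2\epsilon^h\le|x-x'|^h.$$

For any other pair of points, at most one term of the sum contributes to the increment. This proves the second property.

For the last claim, let the $B_j$ be isometries with orthogonal ranges. The matrix in Definition 2 is then block diagonal, and df is additive over blocks. ∎

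## Appendix B. Proof of Proposition 1

Condition on $X_0,\dots,X_n$. Put $f_i=F^*_{X_i}$, $\xi_i=Z_{Y_i}-f_i$ and $b_i=\sum_{j=0}^nW_{ij}f_j-f_i$. By condition iii), the Gram matrix of the functions $f_i-\frac1{n+1}\sum_jf_j$ equals $C^2K$ for some $K\in\mathcal K$.

The gradient of $K\mapsto\mathrm{df}(\tau K)$ at $K^*$ is $\tau(I+\tau K^*)^{-2}$. Also $(I-W)^2=(I+\tau K^*)^{-2}-U$ and $UK=0$. The first-order condition for the maximizer $K^*$ therefore gives

$$\sum_{i=0}^n\|b_i\|^2=C^2\operatorname{tr}[(I+\tau K^*)^{-2}K]\le M\operatorname{tr}[(I+\tau K^*)^{-2}\tau K^*].$$

If $s_i$ are the eigenvalues of $\tau K^*$, it follows that

$$\sum_i\|b_i\|^2+M\|W\|_F^2\le M\Big(1+\sum_i\frac{s_i+s_i^2}{(1+s_i)^2}\Big)=M\big(1+\mathrm{df}(\tau K^*)\big).$$

For $s>0$, the matrix $K^*+sU$ is the Gram matrix of vectors that satisfy the Hölder inequality on $\{X_0,\dots,X_n\}$. Use the extension theorem and (9), and let $s\to\infty$. This gives $1+\mathrm{df}(\tau K^*)\le\Phi(\tau\sum_i\delta_{X_i})$.

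The $X_i$ are exchangeable and $W$ is equivariant. Hence

$$\mathbb E\Big[\|b_0\|^2+M\sum_{j=0}^nW_{0j}^2\Big]\le v:=\frac M{n+1}\mathbb E\,\Phi\Big(\tau\sum_{i=0}^n\delta_{X_i}\Big).\tag{10}$$

Now decompose

$$\tilde F_{n,X_0}-f_0=\Big(b_0+\sum_{j=1}^nW_{0j}\xi_j\Big)+W_{00}\big(\hat F^{\rm NN}_{n,X_0}-f_0\big).$$

The $\xi_j$ are conditionally independent and centred, so the first term has mean squared norm at most $v$.

Let $\rho_i$ be the $k$-th smallest of the distances $|X_j-X_i|$, $j\ne i$. Then

$$\mathbb E\big[\|\hat F^{\rm NN}_{n,X_0}-f_0\|^2\mid X_0,\dots,X_n\big]\le C^2\rho_0^{2h}+M/k.\tag{11}$$

By (10) and $0\le W_{00}\le1$, the second term has mean squared norm at most $C^2\mathbb E\rho_0^{2h}+v/k$.

No point lies in $k+1$ of the open balls $B(X_i,\rho_i/2)$. Otherwise the centre $X_i$ of the largest of them would have $k$ other centres at distance less than $\rho_i$. Comparing volumes gives $\sum_iV_d(\rho_i/2)^d\le k(1+\sqrt d)^d$. By exchangeability, $\mathbb E\rho_0^d$ is at most a constant times $k/n$. Use Jensen's inequality if $2h\le d$. If $2h>d$, then $d=1$ and $\rho_0\le1$. In both cases,

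$$\mathbb E\rho_0^{2h}\le c_d^2(k/n)^{\min(1,2h/d)}.\tag{12}$$

Minkowski's inequality gives the stated bound for $\tilde F_n$. Projection onto $\mathcal F$ does not increase the distance to $f_0\in\mathcal F$. ∎

## Appendix C. Proof of Proposition 2

We first replace the empirical design by the true one.

**Lemma 3.** *Let $h_n\le h$ with $(h-h_n)\log n\to0$, let $\tau_n\to\tau>0$, and let $m_n/n\to1$. Put $\nu_n=\tau_n\sum_{i=1}^{m_n}\delta_{X_i}$, where the $X_i$ are independent with distribution $\mu$. Then, uniformly over designs,*

$$\mathbb E\,\Phi_{h_n}(\nu_n)\le\Phi_h(n\tau\mu)+o(n^{1-\theta}).$$

*Proof.* Fix $\alpha$ with $1/(2h+d)<\alpha<1/d$, and put $L=\lceil n^\alpha\rceil$. Partition $Q$ into $L^d$ equal cubes, and let $T$ send each point to the centre of its cube. Since $2\alpha h>\theta$, Lemma 1(e) gives

$$\Phi_{h_n}(\nu_n)^{1/2}\le\Phi_{h_n}(T\nu_n)^{1/2}+o(n^{(1-\theta)/2}),\qquad\Phi_h(n\tau T\mu)^{1/2}\le\Phi_h(n\tau\mu)^{1/2}+o(n^{(1-\theta)/2}).$$

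Any two centres satisfy $|x-x'|^{h_n}\le L^{h-h_n}|x-x'|^h$. By the extension theorem, $\Phi_{h_n}(T\nu_n)\le\Phi_h(s_nT\nu_n)$, where $s_n=L^{2(h-h_n)}\to1$. The Cauchy–Schwarz inequality for the cell counts gives

$$\mathbb E\,|s_nT\nu_n-n\tau T\mu|\le s_n\tau_n\sqrt{m_nL^d}+|s_n\tau_nm_n-n\tau|=o(n).$$

By Lemma 1(d) and Jensen's inequality, $\mathbb E\,\Phi_h(s_nT\nu_n)\le\Phi_h(n\tau T\mu)+o(n^{1-\theta})$. All values of $\Phi_h$ above are $O(n^{1-\theta})$, deterministically, so squaring and combining the bounds proves the lemma. ∎

*A good candidate.* For large $n$, let $h_n$ be the largest grid value not exceeding $h$, and put $C_n=Cd^{(h-h_n)/2}$. Then $\mathcal D^{(h,C,M)}\subset\mathcal D^{(h_n,C_n,M)}$. Let $\tau_n$ be the smallest grid value that is at least $C_n^2/M$, so that $\tau_n\to C^2/M$. Proposition 1 and Lemma 3 give, uniformly in $\mu$ and $P\in\mathcal D_\mu$,

$$\mathcal E_P(\hat F_{n_1}^{h_n,\tau_n})\le\frac Mn\Phi(t_n\mu)+o(n^{-\theta}).\tag{13}$$

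*Clipping.* Denote the clipped candidates by $G_j$. Let $F_Y$ be the marginal distribution function of $Y$, and put $D=Cd^{h/2}$ and $u=\|\bar F-F_Y\|$. Then $\|F_Y-F_x^*\|\le D$ for all $x\in Q$, and $\mathbb Eu^2\le(M+D^2)/n_1$.

Assume $\log n\ge2D$, and let $E=\{u\le\frac12\log n\}$. Outside $E$, every candidate satisfies $\|G_{j,x}-F_x^*\|\le\log n+u+D\le4u$. The complement of $E$ therefore contributes $O(1/n)$ to the risk. On $E$, every $F_x^*$ lies in the clipping ball. Clipping then does not increase any error, and $\|G_{j,x}-F_x^*\|\le2\log n$.

*Selection.* Condition on the first $n_1$ observations, and suppose that $E$ holds. For a new pair $(X,Y)$, let

$$\zeta_j=\mathrm{CRPS}(G_{j,X},Y)-\mathrm{CRPS}(F_X^*,Y)=\|G_{j,X}-F_X^*\|^2-2\langle G_{j,X}-F_X^*,\xi\rangle.$$

Its mean is $e_j=\int\|G_{j,x}-F_x^*\|^2\mu(dx)$, and $\mathbb E\zeta_j^2\le4(\log^2n+M)e_j$. Let $\bar\zeta_j$ be its average over the last $n_2$ observations. Put $\eta=1/\log n$ and

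$$S=\sum_{j:\,e_j>0}\frac{(\bar\zeta_j-e_j)^2}{4\eta e_j},\qquad\text{so that}\qquad\mathbb ES\le\frac{J^3(\log^2n+M)}{\eta n_2}=O\Big(\frac{\log^{10}n}n\Big).$$

Almost surely, $|\bar\zeta_j-e_j|\le\eta e_j+S$ for all $j$. The selected index $\hat\jmath$ minimizes $\bar\zeta_j$, so $(1-\eta)e_{\hat\jmath}\le(1+\eta)e_j+2S$ for every $j$. Taking expectations,

$$\mathcal E_P(\hat F_n^{\rm ad})\le\frac{1+\eta}{1-\eta}\,\mathcal E_P(\hat F_{n_1}^{h_n,\tau_n})+O\Big(\frac{\log^{10}n}n\Big).$$

The result follows from (13), whose right side is $O(n^{-\theta})$ uniformly in $\mu$. ∎

## Appendix D. Proof of Proposition 3

Fix $\eta\in(0,1)$. Write $t=t_n$ and $r=t^{-1/(2h+d)}$, so that $r^{-d}=tr^{2h}=t^{1-\theta}$. No threshold on $n$ below depends on $\mu$.

**Step 1: local maps of bounded dimension.** Put $\epsilon=r/\eta$ and $\ell=r/\eta^2$, and take $n$ large enough that $\ell\le1$. Consider a cubic array of closed cubes of side $\ell$, with period $\ell+a_h\epsilon$. After a uniform random shift, it misses a given point with probability at most $da_h\eta$. We can therefore fix a shift for which the missed set has $\mu$-measure at most $da_h\eta$.

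Let $A_j$ be the cubes that meet $Q$, and let $\nu_j=t\mu|_{A_j}$. Choose $g\in\mathcal G_h$ with $\phi(t\mu,g)\ge\Phi(t\mu)-1$. By Lemma 1(a) and (d),

$$\sum_j\phi(\nu_j,g)\ge\Phi(t\mu)-c-c(\eta t)^{1-\theta}.$$

Each $A_j$ is covered by $p=\lceil\sqrt d\,\eta^{-3}\rceil^d$ balls of radius $\eta r$. By Lemma 1(c), we can replace $g$ in the $j$-th term by a map in $\mathcal G_h$ with values in $\mathbb R^p$. The total loss is at most $t(\eta r)^{2h}=\eta^{2h}t^{1-\theta}$.

Next apply Lemma 2. There are at most $(3/\ell)^d$ cubes, each covered by $c\eta^{-d}$ balls of radius $\epsilon$, so the further loss is at most $c\eta^dt^{1-\theta}$. We obtain maps $g_j$ into $\mathbb R^p$ with the properties listed in that lemma. With $\Sigma_j=\int g_jg_j^\top d\mu$, monotonicity gives

$$\sum_j\mathrm{df}(t\Sigma_j)\ge\Phi(t\mu)-c-c\,(\eta^{1-\theta}+\eta^{2h}+\eta^d)\,t^{1-\theta}.\tag{14}$$

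The dimension $p$ depends only on $\eta$ and $d$.

**Step 2: a prior on contractions.** We construct an integer $m=m(p,\eta)$ and a smooth density $w$ on $m\times p$ matrices, supported in $\{\|B\|_{\rm op}\le1\}$, whose Fisher information is at most $(1+\eta)mI$.

Let $\varphi$ be the density of a matrix with independent $N(0,\sigma^2)$ entries, where $\sigma^{-2}=(1+\eta/2)m$. Fix a smooth function $\chi_0$ from symmetric $p\times p$ matrices to $[0,1]$ that equals $1$ near $(1+\eta/2)^{-1}I$ and vanishes outside the unit ball of the operator norm. Set

$$\chi(B)=\chi_0(B^\top B),\qquad z_m=\int\chi^2\varphi,\qquad w=\chi^2\varphi/z_m.$$

The law of large numbers gives $z_m\to1$ as $m\to\infty$. Since $\nabla\chi(B)=2B\nabla\chi_0(B^\top B)$, we have $\|\nabla\chi\|_F\le c'$, with $c'$ independent of $m$. For a direction $V$ with $\|V\|_F=1$,

$$\int\frac{(\partial_Vw)^2}w\le\frac1{z_m}\int\Big(2\partial_V\chi-\chi\frac{\langle V,B\rangle}{\sigma^2}\Big)^2\varphi\le\frac{(2c'+\sigma^{-1})^2}{z_m}.$$

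This is at most $(1+\eta)m$ for large $m$. Fix such an $m$.

**Step 3: responses with almost isotropic noise.** For $q\in(0,1)$ and $1\le i\le m$, put $L_i=M/(mq^i)$ and $y_i=L_1+\dots+L_i$. For $u\in\mathbb R^m$ near $0$, let $F_u$ be the distribution on $\{0,y_1,\dots,y_m\}$ defined by

$$P_u(Y\ge y_i)=q^i+u_i/\sqrt{L_i}.$$

All $m+1$ atoms have positive probability. Direct integration gives

$$\|F_u-F_{u'}\|=|u-u'|,\qquad\int F_0(1-F_0)=\sum_iL_iq^i(1-q^i)<M.$$

This is a full exponential family, in which $u$ is the mean of the sufficient statistic $T_i=\sqrt{L_i}(\mathbf 1_{Y\ge y_i}-q^i)$. Its Fisher information is therefore $\mathcal I(u)=\operatorname{Cov}_u(T)^{-1}$. At $u=0$,

$$\operatorname{Cov}_0(T_i,T_j)=\frac Mm\big(q^{|i-j|/2}-q^{(i+j)/2}\big),$$

and this matrix tends to $(M/m)I$ as $q\to0$. By continuity, we can fix $q$ and then $u_0>0$ such that $F_u$ is defined, with positive atoms, for $|u|\le u_0$ and satisfies

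$$\int F_u(1-F_u)\le M,\qquad\mathcal I(u)\preceq(1+\eta)\frac mMI.\tag{15}$$

**Step 4: the Bayes risk.** Draw the matrices $B_j$ independently from $w$, and write $B=(B_j)_j$. Let $X$ have distribution $\mu$, and let $Y$ given $X=x$ have distribution

$$F^B_x=F_{u(x)},\qquad u(x)=C\sum_jB_jg_j(x).$$

For large $n$ we have $|u(x)|\le C\epsilon^h\le u_0$. By Lemma 2 and (15), every distribution in the support of the prior belongs to $\mathcal D_\mu$.

Define the positive semidefinite operator $\Lambda:(V_j)_j\mapsto(V_j\Sigma_j)_j$. Its eigenvalues are those of the $\Sigma_j$, each repeated $m$ times. Because the $g_j$ have disjoint supports,

$$\int\|F_x^B-F_x^{B'}\|^2\mu(dx)=C^2\langle B-B',\Lambda(B-B')\rangle.$$

For the same reason, (15) bounds the Fisher information of the sample about $B$ by $nC^2(1+\eta)(m/M)\Lambda=(1+\eta)mt\Lambda$.

Project an arbitrary predictor, in $L^2(\mu\otimes dz)$, onto the compact convex set $\{F^B:\|B_j\|_{\rm op}\le1\text{ for all }j\}$. This gives a bounded estimator $\hat B$ whose loss is no larger. If the predictor is at infinite distance from the set, take $\hat B=0$.

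We apply the van Trees inequality (Gill and Levit, 1995), as Belitser and Levit (1995) did for ellipsoids. Let $s$ be the gradient in $B$ of the logarithm of the joint density of $B$ and the sample. The prior is smooth with compact support, and the likelihood is smooth and bounded below on that support. Integration by parts thus gives $\mathbb E[(\hat B-B)s^\top]=I$. The matrix $\mathbb E[ss^\top]$ is the sum of the prior information and the mean sample information, so it is at most $(1+\eta)m(I+t\Lambda)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[(\hat B-B)(\hat B-B)^\top]\succeq\frac{(I+t\Lambda)^{-1}}{(1+\eta)m}.$$

Since $C^2/t=M/n$, we conclude that

$$\mathcal R_n(\mu)\ge\frac{C^2\operatorname{tr}[\Lambda(I+t\Lambda)^{-1}]}{(1+\eta)m}=\frac M{(1+\eta)n}\sum_j\mathrm{df}(t\Sigma_j).$$

Insert (14) and use $\Phi(t\mu)\le c(1+t^{1-\theta})$. Letting $n\to\infty$ and then $\eta\to0$ proves the proposition. ∎

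## Appendix E. Proof of Proposition 4

The upper bound rests on a lemma about graphs. Its last step is a greedy argument like the one behind the Caro–Wei bound for independent sets.

**Lemma 4.** *A finite graph with independence number $\alpha$ admits a symmetric stochastic matrix $S$, supported on the edges and the diagonal, with $\|S\|_F^2\le\alpha$.*

*Proof.* Let $S$ minimize $\|S\|_F^2$ among the symmetric stochastic matrices with this support, a compact set that contains $I$. For an edge $ij$, consider adding $s$ to $S_{ij}$ and $S_{ji}$ and subtracting $s$ from $S_{ii}$ and $S_{jj}$. The derivative of $\|S\|_F^2$ at $s=0$ is $4S_{ij}-2S_{ii}-2S_{jj}$.

If $S_{ij}>0$, small negative $s$ are allowed, so $2S_{ij}\le S_{ii}+S_{jj}$. Hence

$$\|S\|_F^2\le\sum_{i,j}S_{ij}\frac{S_{ii}+S_{jj}}2=\operatorname{tr}S.$$

If $S_{ii},S_{jj}>0$, small positive $s$ are allowed, so $2S_{ij}\ge S_{ii}+S_{jj}$. Thus $S_{ij}\ge\min(S_{ii},S_{jj})$ on every edge.

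Now repeatedly choose a remaining vertex $i$ with the largest $S_{ii}$, and delete it with its remaining neighbours. The vertices $j$ deleted in one round satisfy $\sum_jS_{jj}\le\sum_jS_{ij}\le1$. The chosen vertices form an independent set, so $\operatorname{tr}S\le\alpha$. ∎

*Upper bound in (6).* Fix $g\in\mathcal G_h$. The map $\mu\mapsto\phi(t\mu,g)$ is weakly continuous, so it suffices to treat $\mu=\frac1m\sum_{i=1}^m\delta_{x_i}$. Join $i\ne j$ when $|x_i-x_j|\le r$. This graph has independence number at most $N(r)$.

Take $S$ from Lemma 4 and set $W=I-(I-S)^{1/2}$. Since $|1-\sqrt{1-s}|\le|s|$ on $[-1,1]$, we have $\|W\|_F^2\le N(r)$. With $K$ as in (9),

$$\operatorname{tr}[(I-W)K(I-W)]=\operatorname{tr}[(I-S)K]=\frac12\sum_{i,j}S_{ij}|g(x_i)-g(x_j)|^2\le\frac{mr^{2h}}2.$$

Formula (8), applied to $(t/m)K$, gives the bound.

*Lower bound in (6).* Let $\mu$ be uniform on $N(r)$ points $x_i$ with mutual distances greater than $r$. Put $g(x_i)=r^he_i/\sqrt2$, with $e_i$ orthonormal, and extend $g$. Then $\phi(t\mu,g)$ equals the left side of (6).

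*Existence of the limit.* Let $\Psi(t)$ denote either $\sup_\mu\Phi(t\mu)$ or $\Phi(t\lambda)$. The second case is used in Appendix F. In both cases $\Psi$ is increasing and $O(t^{1-\theta})$ as $t\to\infty$.

Fix $s,\epsilon>0$, and let $N_\epsilon$ balls of radius $\epsilon$ cover $Q$. For an integer $m\ge1$, put $\ell=m(1+a_h\epsilon)$. Place $m^d$ translates of $s\mu$ in $[0,\ell]^d$, on unit cubes at mutual distances at least $a_h\epsilon$. By Lemma 2, their sum $\nu$ satisfies $\Phi(\nu)\ge m^d(\Phi(s\mu)-N_\epsilon)$.

By Lemma 1(b), $\Phi(\nu)=\Phi(\nu')$ for a measure $\nu'$ on $Q$ of mass at most $s\ell^{2h+d}$. If $\mu=\lambda$, then also $\nu'\le s\ell^{2h+d}\lambda$. In both cases,

$$\Psi(s\ell^{2h+d})\ge m^d(\Psi(s)-N_\epsilon).$$

Letting $m\to\infty$ and using monotonicity,

$$\liminf_{t\to\infty}\frac{\Psi(t)}{t^{1-\theta}}\ge\frac{\Psi(s)-N_\epsilon}{s^{1-\theta}(1+a_h\epsilon)^d}.\tag{16}$$

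Take the upper limit as $s\to\infty$, and then let $\epsilon\to0$. This shows that $t^{\theta-1}\Psi(t)$ converges.

*Proof of (4).* Put $r=\rho t^{-1/(2h+d)}$ in (6), and let $t\to\infty$. With $u=\delta_d\rho^{-d}$ and $v=\rho^{2h}/2$, we get

$$(1/u+1/v)^{-1}\le\kappa_{h,d}\le u+v.$$

For every $\rho>0$, $u^\theta v^{1-\theta}=\frac12(2\delta_d)^\theta$. Choose $\rho$ so that $u/v=(1-\theta)/\theta$ for the lower bound, and $u/v=\theta/(1-\theta)$ for the upper bound. ∎

## Appendix F. Proofs of Proposition 5 and Corollary 1

Define $\kappa^\circ_{h,d}=\lim t^{\theta-1}\Phi(t\lambda)$, which exists by Appendix E. As $s\to\infty$, $\phi(s\lambda,g)$ tends to the rank of $\int gg^\top d\lambda$, which can be arbitrarily large. Thus $\Phi(s\lambda)\to\infty$, and (16) gives $\kappa^\circ_{h,d}>0$. By Theorem 2, the first claim of Proposition 5 reduces to

$$t^{\theta-1}\Phi(t\mu)\longrightarrow\kappa^\circ_{h,d}\int f^{1-\theta},\tag{17}$$

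which we prove for all finite measures on $Q$.

*Absolutely continuous measures.* Suppose first that $f=\sum_jf_j\mathbf 1_{Q_j}$, for finitely many disjoint closed cubes $Q_j$ with sides $\ell_j$. Lemmas 1 and 2 give

$$\Phi(t\mu)=\sum_j\Phi(tf_j\ell_j^{2h+d}\lambda)+O(1),$$

which proves (17). Such functions are dense among nonnegative integrable functions. Lemma 1(d) and the $L^1$ continuity of $f\mapsto\int f^{1-\theta}$ extend (17) to every density.

*The singular part.* Up to mass $\eta$, a singular measure $\mu_s$ is carried by a compact Lebesgue-null set. Such a set is covered by $o(\epsilon^{-d})$ balls of radius $\epsilon$. Lemma 1, with $\epsilon=\eta t^{-1/(2h+d)}$ in part (c), gives

$$\limsup_{t\to\infty}t^{\theta-1}\Phi(t\mu_s)\le|\mu_s|\eta^{2h}+c\eta^{1-\theta}.$$

Hence $\Phi(t\mu_s)=o(t^{1-\theta})$, and (17) follows in general from Lemma 1(a).

*The value for $h=1$.* This is Pinsker's calculation. Put $v=V_d/(2\pi)^d$, and define $\Omega$ by $v\Omega^{d+2}=(d+1)(d+2)t$. Formula (7) is equivalent to $\Phi(t\lambda)\sim v\Omega^d/(d+1)$.

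For the upper bound, let $g\in\mathcal G_1$. Let $g_k\in\mathbb R^p$, $k\in\{0,1,\dots\}^d$, be its coefficients in the orthonormal cosine basis $(e_k)$ of $L^2(Q)$. Then

$$\sum_k\pi^2|k|^2|g_k|^2=\int_Q\|Dg\|_F^2\le d,\qquad\int gg^\top d\lambda=\sum_kg_kg_k^\top.$$

Put $w_k=(1-\pi|k|/\Omega)_+$. Subadditivity and the scalar case of (8) give

$$\phi(t\lambda,g)\le\sum_k\big(w_k^2+(1-w_k)^2t|g_k|^2\big)\le\sum_kw_k^2+\frac{td}{\Omega^2}\sim\frac{v\Omega^d}{d+1}.\tag{18}$$

The last step uses the Riemann sum estimate $\sum_kw_k^2\sim2v\Omega^d/((d+1)(d+2))$.

For the lower bound, put $s_k=t^{-1}(\Omega/(2\pi|k|)-1)_+$ for $k\in\mathbb Z^d\setminus\{0\}$. For each pair $\{k,-k\}$ with $s_k>0$, give $g$ the two coordinates $\sqrt{2s_k}\cos(2\pi k\cdot x)$ and $\sqrt{2s_k}\sin(2\pi k\cdot x)$. Symmetry under signed permutations of the coordinates of $k$, together with Riemann sums, gives

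$$Dg^\top Dg=\frac1d\sum_k4\pi^2|k|^2s_k\,I=(1+o(1))I,\qquad\phi(t\lambda,g)=\sum_{k\ne0}\Big(1-\frac{2\pi|k|}\Omega\Big)_+\sim\frac{v\Omega^d}{d+1}.$$

Dividing $g$ by its Lipschitz constant changes $\phi$ by a factor $1+o(1)$. This proves (7). ∎

*Proof of Corollary 1.* Let $m$ be the regression function. Build a nearest neighbour estimate $\tilde m$ from $\lceil\sqrt n\rceil$ observations, with $\lceil\log n\rceil$ neighbours. The scalar version of (11), together with (12), shows that $\mathbb E\int(\tilde m-m)^2\to0$ uniformly. With the other $n'\sim n$ observations, set

$$\hat m_k=\int\tilde me_k+\frac1{n'}\sum_i(Y_i-\tilde m(X_i))e_k(X_i).$$

Given $\tilde m$, this is unbiased for $m_k=\int me_k$. Since $e_k^2\le2^d$, its variance is at most $(M+o(1))/n$, uniformly in $k$ and over the class.

For a real $C$-Lipschitz function, $\sum_k\pi^2|k|^2m_k^2\le C^2$, without the factor $d$. For any $\Omega$, the estimator $\sum_kw_k\hat m_ke_k$ thus has risk at most

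$$(1+o(1))\frac Mn\Big(\sum_kw_k^2+\frac{t_n}{\Omega^2}\Big).$$

This is the expression in (18) with $t=t_n/d$. Hence $\mathcal R_n^{\rm pt}\le(1+o(1))\frac Mn\kappa^\circ_{1,d}(t_n/d)^{d/(d+2)}$, and Proposition 5 gives the claim. ∎

## Appendix G. Extension to energy scores

Let $Y\in\mathbb R^{d'}$ and $\beta\in(0,2)$. By Schoenberg (1938), there is a map $\psi$ into a separable Hilbert space with $\psi(0)=0$ and $\|\psi(y)-\psi(y')\|^2=|y-y'|^\beta$. For a distribution $F$ with a finite moment of order $\beta$, the energy score is

$$\mathbb E|Y'-y|^\beta-\tfrac12\mathbb E|Y'-Y''|^\beta=\Big\|\int\psi\,dF-\psi(y)\Big\|^2,$$

where $Y'$ and $Y''$ are independent with distribution $F$. Identify $F$ with $\int\psi\,dF$ and replace $Z_y$ by $\psi(y)$. In Definition 1, condition ii) becomes $\mathbb E[\|\psi(Y)-F_x^*\|^2\mid X=x]\le M$, and condition iii) uses the new norm. The proofs of Theorems 1 and 2 need two changes.

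First, let $\mathcal F$ be the closed convex hull of the range of $\psi$. Appendices B and C use only the Hilbert structure and the convexity of $\mathcal F$. To obtain a distribution as the final output, replace the prediction by the first element within distance $1/n$ in a fixed dense sequence of finitely supported distributions. This changes the risk by $o(n^{-\theta})$.

Second, in Step 3 of Appendix D, place $y_1,\dots,y_m$ on one ray from the origin, with $|y_i|^\beta=M/(mq^i)$. For small $q$, give $y_i$ probability $q^i$ and put the remaining mass at $0$. The unit vectors $v_i=\psi(y_i)/\|\psi(y_i)\|$ satisfy, for $i<j$ and $\rho=q^{(j-i)/\beta}$,

$$\langle v_i,v_j\rangle=\frac{1+\rho^\beta-(1-\rho)^\beta}{2\rho^{\beta/2}}\longrightarrow0\qquad(q\to0).$$

The second moment of $\psi(Y)$ is $(M/m)\sum_iv_i\otimes v_i$, and its mean is nonzero and tends to $0$. Its total variance is therefore less than $M$, and all $m$ eigenvalues of its covariance on the span of the $v_i$ tend to $M/m$.

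Parametrize the nearby distributions on $\{0,y_1,\dots,y_m\}$ by the shift $u$ in the mean of $\psi(Y)$, written in an orthonormal basis of that span. Then $\|F_u-F_{u'}\|=|u-u'|$, and (15) holds with the total variance in place of $\int F_u(1-F_u)$. The rest of the proof is unchanged. ∎
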